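# Explicit Facets of the STS Polytope Generated from All Facets of the ATS Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential lifting carries a facet of the asymmetric traveling salesman polytope on $n$ vertices to a facet of the symmetric polytope on $2n$ vertices, but the lifted coefficients have had to be determined class by class. We show that a single formula suffices if more vertices are allowed. For $n\ge4$ and every $N\ge4n+3$, it turns every facet of the asymmetric polytope on $n$ vertices into a facet of the symmetric polytope on $N$ vertices, with no lifting problem to solve. More generally, it gives a bijection between the facets of the dominant of the directed Hamilton path polytope on $n-1$ vertices and the facets of the symmetric polytope that contain one fixed face.

## 1 Introduction

The *Asymmetric Traveling Salesman Problem* (ATSP) and the *Symmetric Traveling Salesman Problem* (STSP) ask for a cheapest Hamilton cycle, or *tour*, in a complete directed and a complete undirected graph, respectively. An instance of the first is easily rewritten as an instance of the second. This paper gives a similarly direct way of rewriting facets.

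For a vertex set $V$, let $A(V)$ and $E(V)$ be the sets of all arcs and all edges on $V$. The polytopes $ATS(V)$ and $STS(V)$ are the convex hulls of the incidence vectors of the directed and the undirected tours. We use $x$ for arc variables and $y$ for edge variables. We write $y(J)=\sum_{e\in J}y_e$, and $\delta(w)$ for the set of edges at $w$.

The standard transformation, which goes back to Karp [7], splits each of the $n$ vertices into two copies $i^+,i^-$. It identifies $ATS(V)$ with a face of the STS polytope on $2n$ vertices. Balas and Fischetti [3] proposed extending facets of this face to STS facets by sequential lifting [10]. An extension always exists. The difficulty is to write one down, since each coefficient is defined by an optimization problem over tours. Balas, Carr, Fischetti and Simonetti [1] call this process *A2S lifting*. They showed how to certify a proposed lifting by a tree of exchanges between tight tours, and obtained explicit facets from a subclass of the odd CAT inequalities and from curtain inequalities. Their method needs a new list of coefficients, a new validity proof and a new tree for each class.

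Other work on explicit STS facets, such as [9, 6], also treats particular classes, and Queyranne and Wang [14] transfer classes in the opposite direction. We know of no earlier formula that applies to an arbitrary ATS facet.

Our main result, Theorem 4, is such a formula. For $n\ge4$ and $N\ge4n+3$ we define an affine function $\Lambda$ of the edge variables on $N$ vertices. It depends only on $n$ and $N$, and its edge coefficients lie in $\{-2,-1,0,1\}$. Fix $r\in V$. The degree equations bring any facet-defining inequality of $ATS(V)$ into the form $dx\ge d_0$, where no arc at $r$ appears and the least coefficient on the other arcs is zero. We prove that

$$\sum_{(i,j)\in A(V\setminus\{r\})}d_{ij}\,y_{i^+j^-}+d_0\,\Lambda(y)\ \ge\ d_0$$

then defines a facet of the STS polytope on $N$ vertices. On a face isomorphic to $ATS(V)$, it reduces to the given inequality. The price of this generality is the number of vertices: we use at least $4n+3$, whereas the facets of [1] live on $2n$.

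The idea is to give the salesman a second way of visiting the split vertices, which avoids all edges $i^+j^-$ with $i\ne j$ and incurs a fixed charge $d_0$. These tours are tight whatever $d$ is, and they determine all the new coefficients.

Several ingredients have precedents. Passing to Hamilton paths by deleting a vertex is the approach of Queyranne and Wang [13, 14]. The relation between facets of a polytope and of its dominant is studied in [2]. Our four-vertex blocks play the role of the diamonds of Papadimitriou and Steiglitz [11], and the gadget replacing $r$ was derived from the eight-vertex crown inequality of Naddef and Rinaldi [8]. Obtaining facets from graphs that barely fail to be Hamiltonian is a theme of [5, 12].

Section 2 describes the embedding and the formula. Section 3 proves validity and the facet property. Section 4 applies the result to odd CAT and curtain inequalities and to nontraceable digraphs. Section 5 shows that any construction sharing three basic properties of ours needs at least $(5n-13)/2$ vertices when $n\ge5$.

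## 2 Embedding the ATSP in the STSP

Let $|V|=n\ge4$ and $N\ge4n+3$. Fix $r\in V$ and put $U:=V\setminus\{r\}$. Replace each $i\in U$ by a *block* $B_i$, and replace $r$ by the *root* $R$:

$$B_i:=\{i^-,u_i,v_i,i^+\},\qquad R:=\{1,2,3,5,6,7\}\cup Z,\qquad |Z|=N-4n-2.$$

The digits are names of new vertices, and the nonempty set $Z$ takes the place of a vertex 4. The blocks and the root are the *cells*. Their disjoint union $W$ has $N$ vertices, which we divide into three kinds:

- *positive*: the vertices $i^+$, the vertices $1,7$, and those of $Z$;
- *negative*: the vertices $i^-$ and the vertices $2,3,5,6$;
- *neutral*: the vertices $u_i,v_i$.

An edge is *external* if it joins different cells. Define

$$
\begin{aligned}
D&:=\{i^+j^-:(i,j)\in A(U)\},\\
Q&:=\{\text{external edges joining a negative vertex to a negative or neutral vertex}\},\\
H&:=\{12,23,26,56,67\}\cup E(\{1,3,5,7\})\cup\{z3,z5:z\in Z\}\cup E(Z).
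\end{aligned}
$$

The function $\Lambda$ is given by

$$
\begin{aligned}
\lambda_i(y)&:=[3-y(E(B_i))]+[1-y_{i^+v_i}]+y_{i^-v_i}\qquad(i\in U),\\
\rho(y)&:=[|R|-1-y(H)]+[|Z|-1-y(E(Z))]+[1-y_{15}]+[1-y_{37}],\\
\Lambda(y)&:=y(Q)+\rho(y)+\sum_{i\in U}\lambda_i(y).
\end{aligned}\tag{1}
$$

Each bracket is a nonnegative integer on every tour, and hence so is $\Lambda$. All these definitions are invariant under the *mirror map*, which sends each digit $s$ to $8-s$ and fixes the other vertices.

We write paths as sequences and tours as cyclic sequences. In a sequence, $Z$ stands for the vertices of $Z$ in some order. The *trace* of a tour on a cell is the system of paths it induces there. A block is *active* if its trace is

$$\overrightarrow{B_i}:=i^-u_iv_i\,i^+,$$

whose reverse is written $\overleftarrow{B_i}$. It is *idle* if its trace is $u_i\,i^-i^+v_i$. In both cases $\lambda_i=0$.

The symbol $I$ stands for all blocks not otherwise mentioned in a tour, traversed idle, one after another, in any order and with any orientations. Whenever we use it, at most two blocks are mentioned, so $I$ is nonempty.

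Fix an order of $Z$ and let

$$S_0:=512673Z.$$

Then $\rho(S_0)=0$. Call the first vertex of this path $r^-$ and the last one $r^+$. They are negative and positive, respectively.

A directed tour on $V$ consists of $r$ followed by a directed Hamilton path $P=(i_1,\dots,i_{n-1})$ on $U$. We associate with it the tour

$$T_P:=(S_0,\overrightarrow{B_{i_1}},\dots,\overrightarrow{B_{i_{n-1}}}),$$

on which $\Lambda=0$. Let $F$ be the convex hull of these tours. The equations $y_{i^+j^-}=x_{ij}$, $(i,j)\in A(V)$, identify $F$ with $ATS(V)$. This is the embedding used in [1, 3], with each edge $i^-i^+$ subdivided into a path.

### 2.1 The Lifting Formula

For $d\in\mathbf R^{A(U)}$ and $d_0\in\mathbf R$, put

$$L_{d,d_0}(y):=\sum_{(i,j)\in A(U)}d_{ij}\,y_{i^+j^-}+d_0(\Lambda(y)-1).\tag{2}$$

Given an inequality $ax\le a_0$ for $ATS(V)$, define

$$
\begin{aligned}
\mu&:=\min\{a_{ir}+a_{rj}-a_{ij}:(i,j)\in A(U)\},\\
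d_{ij}&:=a_{ir}+a_{rj}-a_{ij}-\mu\qquad((i,j)\in A(U)),\\
d_0&:=\sum_{i\in U}(a_{ir}+a_{ri})-a_0-(n-2)\mu .
\end{aligned}\tag{3}
$$

The *lifted inequality* is $L_{d,d_0}(y)\ge0$. Computing (3) takes $O(n^2)$ arithmetic operations.

By construction, $d\ge0$ and some $d_{ij}$ is zero. Summing $d_{ij}$ along the path $P$ of a directed tour $x$ gives

$$L_{d,d_0}(T_P)=d(P)-d_0=a_0-ax.\tag{4}$$

Thus the lifted inequality agrees with the given one on $F$.

## 3 STSP Analogues of Arbitrary ATS Facets

Call a tour on $W$ a *base tour* if $y(D)=0$ and $\Lambda(y)=1$. Every function (2) vanishes on every base tour. We first determine which of these functions are nonnegative on $STS(W)$. We then show that, up to the degree equations, no other affine function vanishes on all base tours.

### 3.1 Proof that the Lifted Inequalities are Valid

Define the cone

$$\mathcal K:=\{(d,d_0):\ d\ge0,\ \ 0\le d_0\le d(P)\text{ for every directed Hamilton path }P\text{ on }U\}.$$

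**Theorem 1** *The inequality $L_{d,d_0}\ge0$ is valid for $STS(W)$ if and only if $(d,d_0)\in\mathcal K$. Moreover, $L_{d,d_0}$ vanishes on all of $STS(W)$ only if $(d,d_0)=0$.*

**Proof:** Consider first a tour with $\Lambda=0$. It uses no edge of $Q$, and its trace on each cell is a single path. We claim that each of these paths has at least as many negative ends as positive ends.

In $B_i$ the only positive vertex is $i^+$. The path contains $i^+v_i$ and avoids $i^-v_i$. So if it starts at $i^+$, it must be $i^+v_iu_i\,i^-$. Thus a block with a positive end is active, and its other end is negative.

In $R$ the path uses only edges of $H$, contains $15$ and $37$, and visits $Z$ consecutively. There are two cases.

- If neither end is in $Z$, the path contains $15Z37$. One of the remaining vertices $2,6$ is then an end.
- Otherwise, up to the mirror map, the path starts with $Z37$. If its other end were positive, it would be $Z372651$ or $Z376251$. Both are impossible because $27,25\notin H$.

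So the root has a negative end, and the claim is proved.

The external edges of the tour form a perfect matching on the ends of these paths. Since $y(Q)=0$, each negative end is matched to a positive end. Together with the claim, this shows that every cell has equally many ends of the two signs, and that every positive end is matched to a negative one.

Now leave the root at its positive end. We enter a block at a negative end, so that block is active and we leave it at its positive end. This repeats until we return to the root. Hence all blocks are active, and the edges of the tour in $D$ correspond to a directed Hamilton path $P$ on $U$.

Let $(d,d_0)\in\mathcal K$. On a tour with $\Lambda=0$ we get $L_{d,d_0}=d(P)-d_0\ge0$. On every other tour $\Lambda\ge1$, so both terms of (2) are nonnegative.

For the remaining assertions, consider the tours

$$T_P,\qquad(S_0,\overrightarrow{B_i},\overrightarrow{B_j},I),\qquad(215Z376,\ I).$$

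On these, $\Lambda$ equals $0,1,2$, and $L_{d,d_0}$ equals $d(P)-d_0$, $d_{ij}$, $d_0$, respectively. So validity implies $(d,d_0)\in\mathcal K$, and vanishing implies $(d,d_0)=0$. $\square$

The proof also shows that $F$ is a face of $STS(W)$. It is defined by $\Lambda=0$ and $y_e=1$ for the edges $e$ of $S_0$.

### 3.2 Proof that the Base Tours Determine the Coefficients

We begin with the root. A Hamilton path $S$ on $R$ is a *good path* if

$$\rho(S)+(\text{number of negative ends of }S)=1.$$

In that case $(S,I)$ is a base tour.

Two disjoint paths $S',S''$ covering $R$ form a *good pair* if together they have $\rho=1$ and at most one negative end. (A one-vertex path counts as having two ends.) Name and orient them so that a negative end, if there is one, is the first vertex of $S''$. Then $(S',\overrightarrow{B_i},S'',I)$ is a base tour.

The following traces, and their mirror images, are good pairs and good paths for every order of $Z$. The last one exists when $|Z|\ge2$, with $Z',Z''$ any two nonempty paths partitioning $Z$.

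| Name | Trace | $\rho$ | Negative end |
|---|---|---|---|
| $X_1$ | $Z$ and $156237$ | 1 | none |
| $X_2$ | $Z37$ and $1562$ | 1 | vertex 2 |
| $X_3$ | $Z$ and $153762$ | 1 | vertex 2 |
| $X_4$ | $Z$ and $157326$ | 1 | vertex 6 |
| $X_5$ | $Z$ and $156732$ | 1 | vertex 2 |
| $S_1$ | $Z376215$ | 0 | vertex 5 |
| $S_2$ | $Z375126$ | 0 | vertex 6 |
| $S_3$ | $Z371562$ | 0 | vertex 2 |
| $S_4$ | $Z156237$ | 1 | none |
| $S_5$ | $Z267351$ | 1 | none |
| $S_6$ | $Z372651$ | 1 | none |
| $S_7$ | $Z376251$ | 1 | none |
| $S_8$ | $Z567321$ | 1 | none |
| $S_9$ | $Z'376215Z''$ | 1 | none |

The path $S_0$ is a reversal of $S_1$, so it is good. The paths $S_1,S_2,S_4$ and their mirror images show that every vertex of $R$ is an end of a good path.

**Lemma 1** *An affine function $g=g_0+\sum_{e\in E(R)}g_ey_e$ that vanishes on all good paths and good pairs is zero.*

**Proof:** Fix any order of $Z$. Let $z$ be its last vertex, and let $\gamma$ be the sum of the coefficients along this path on $Z$. Put $c:=g_0+\gamma+g_{15}+g_{37}$.

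Comparing $X_1$ with $X_2$, $X_4$ and $X_5$ gives

$$g_{23}=g_{z3},\qquad g_{56}=g_{57},\qquad g_{26}=g_{67}.$$

The mirror images give $g_{56}=g_{z5}$, $g_{23}=g_{13}$ and $g_{26}=g_{12}$. Comparing $S_1$ with its mirror image gives $g_{z3}=g_{z5}$. Thus

$$g_{13}=g_{23}=g_{z3}=g_{z5}=g_{56}=g_{57}=:\sigma,\qquad g_{12}=g_{26}=g_{67}=:\tau.$$

The equations for $X_1,S_1,S_2$ now read

$$c+2\sigma+\tau=0,\qquad c+\sigma+3\tau=0,\qquad c+2\sigma+2\tau=0,$$

so $c=\sigma=\tau=0$.

Next, $X_3,S_3,S_4,S_5,S_6,S_7,S_8$ give, in turn,

$$g_{35}=0,\quad g_{17}=0,\quad g_{z1}=0,\quad g_{z2}=0,\quad g_{27}=0,\quad g_{25}=0,\quad g_{15}=0.$$

Their mirror images give $g_{z7}=g_{z6}=g_{16}=g_{36}=g_{37}=0$.

As the order was arbitrary, all edge coefficients outside $E(Z)$ vanish, and $g_0+\gamma=0$ for every Hamilton path on $Z$. Given $e\in E(Z)$, take such a path through $e$ and delete $e$ to obtain $Z',Z''$. Then $S_9$ gives $g_e=0$. It follows that $g_0=0$ too. $\square$

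We call $y(\delta(w))-2$ the *degree function* of $w$. As in [1], the next proof fixes coefficients by comparing tight tours that differ in a few edges. Here the tours do not depend on the inequality being lifted.

**Theorem 2** *Every affine function that vanishes on all base tours is a linear combination of the degree functions, the variables $y_e$ with $e\in D$, and $\Lambda-1$.*

**Proof:** Let $f$ be such a function, with edge coefficients $f_e$. The listed functions vanish on all base tours, so we may subtract multiples of them from $f$. It suffices to reduce $f$ to a linear function of the variables in $D$.

*Step 1: external edges with a neutral end.* Let $s,t$ be neutral vertices in two different blocks other than $B_k$. In a tour $(S_0,I)$, place $B_k$ between $s$ and $t$, and then reverse $B_k$. This gives

$$f_{su_k}-f_{sv_k}=f_{tu_k}-f_{tv_k}.$$

The difference is therefore the same for all neutral $s\notin B_k$, and we make it zero using the degree function of $u_k$. This does not affect the corresponding differences for other blocks. After doing so for all $k$, the four edges joining neutral vertices of $B_i$ and $B_j$ have a common coefficient $\varphi_{ij}$.

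For distinct $i,j,k,l$, compare the consecutive orders $i,j,k,l$ and $i,k,j,l$ in $I$. We obtain $\varphi_{ij}+\varphi_{kl}=\varphi_{ik}+\varphi_{jl}$. Hence

$$\pi_i:=\tfrac12(\varphi_{ij}+\varphi_{ik}-\varphi_{jk})$$

does not depend on $j,k$, and $\varphi_{ij}=\pi_i+\pi_j$. (For $|U|=3$ this is immediate.) Subtracting $\pi_i$ times the degree functions of $u_i$ and $v_i$, for all $i$, clears every external edge with two neutral ends.

Let $s\in R$, and take a good path $S$ with ends $s,t$. The tours $(S,I)$ show that $f_{sw}+f_{tw'}$ is the same for all neutral $w,w'$ in different blocks. Any two choices of $w$ can be compared by taking $w'$ in a block containing neither. So $f_{sw}$ does not depend on $w$, and we make it zero using the degree function of $s$.

The base tours $(S_0,\overrightarrow{B_i},I)$ and $(S_0,I,\overrightarrow{B_i})$ now show that $f_{i^+w}$ and $f_{i^-w}$ do not depend on the neutral vertex $w\notin B_i$. We clear them in the same way.

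Finally, the function

$$\Lambda-1-\sum_{w\text{ negative}}\bigl(y(\delta(w))-2\bigr)$$

has coefficient $0$ on every external edge with a neutral end, and $-1$ on every edge $i^-k^-$. Subtracting a multiple of it, we arrange that $f_{i^-k^-}=0$ for one pair $i\ne k$ in $U$.

No further subtractions are needed. Write

$$f=\sum_{e\text{ external}}f_ey_e+g+\sum_{i\in U}h_i,$$

where $g$ is an affine function of the variables in $E(R)$, and $h_i$ is an affine function of those in $E(B_i)$ that vanishes on the idle trace. The tours $(S,I)$ show that $g(S)=0$ for every good path $S$.

*Step 2: the other external edges outside $D$.* Put $\theta_i:=h_i(\overrightarrow{B_i})$. If $S$ is a good path with last vertex $s$, then $(S,\overrightarrow{B_i},I)$ is a base tour. If $s$ is negative, so is $(S,\overleftarrow{B_i},I)$. Therefore

$$f_{si^-}=-\theta_i\quad(s\in R),\qquad f_{si^+}=-\theta_i\quad(s\in R\text{ negative}).\tag{5}$$

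The base tour $(S_0,I,\overleftarrow{B_i},\overrightarrow{B_k})$ gives

$$\theta_i+f_{i^-k^-}+\theta_k+f_{k^+r^-}=0.$$

By (5), $f_{i^-k^-}=-\theta_i$ for all $i\ne k$. So all the $\theta_i$ are equal, and they are zero by the last normalization in Step 1. Thus all $f_{i^-k^-}$ and all coefficients in (5) vanish.

Only edges with two positive ends remain. Let $S',S''$ be the two paths of $X_1$, in either order and with any orientations. The last vertex $s$ of $S'$ can be any positive vertex of $R$. The following are base tours:

$$(S',\,u_i\,i^-i^+v_i,\,S'',I),\qquad(S',\overleftarrow{B_i},S'',I),\qquad(S',\overrightarrow{B_i},\overleftarrow{B_k},S'',I).$$

They give, in turn, $g(X_1)=0$, $f_{si^+}=0$ and $f_{i^+k^+}=0$.

*Step 3: the blocks.* Consider the five base tours

$$
\begin{gathered}
(S_0,\ i^-u_i,\ I,\ v_i\,i^+),\qquad(S_0,\ i^-u_i\,i^+v_i,\ I),\qquad(S_0,\ I,\ u_i\,i^-v_i\,i^+),\\
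(S_0,\ i^-i^+v_iu_i,\ I),\qquad(S_0,\ I,\ v_iu_i\,i^-i^+).
\end{gathered}
$$

By Steps 1 and 2, $h_i$ vanishes on their traces on $B_i$, as well as on the idle and active traces.

The first trace consists of the edges $i^-u_i$ and $v_ii^+$. Adding one of the other four edges of $E(B_i)$ yields the second trace, the third trace, the idle trace or the active trace. So these four edges have coefficient zero. Comparing the first trace with the fourth and fifth shows that $i^-u_i$ and $v_ii^+$ also have coefficient zero. Hence $h_i=0$.

*Step 4: the root.* We now have $f=g+\sum_{e\in D}f_ey_e$. Every good path and good pair is the trace of a base tour, so $g=0$ by Lemma 1. $\square$

### 3.3 Proof that the Lifted Inequalities are Facets

Let $HP(U)$ be the convex hull of the directed Hamilton paths on $U$. Its *dominant* is the full-dimensional polyhedron $HP(U)+\mathbf R_+^{A(U)}$.

**Theorem 3** *Let $n\ge4$ and $N\ge4n+3$. The following are equivalent:*

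(i) *$L_{d,d_0}\ge0$ defines a facet of $STS(W)$;*

(ii) *$(d,d_0)$ spans an extreme ray of $\mathcal K$;*

(iii) *$dx\ge d_0$ defines a facet of the dominant of $HP(U)$.*

*This gives a bijection between the facets of the dominant and the facets of $STS(W)$ that contain all base tours.*

**Proof:** The affine functions on the affine hull of $STS(W)$ that are nonnegative on $STS(W)$ form a pointed cone. Its extreme rays correspond to the facets of $STS(W)$. The functions that vanish on all base tours form a face of this cone. By Theorems 1 and 2, the map $(d,d_0)\mapsto L_{d,d_0}$ is a linear isomorphism from $\mathcal K$ onto that face. So (i) and (ii) are equivalent, and each facet containing all base tours arises from exactly one extreme ray of $\mathcal K$.

A facet-defining inequality of the dominant has $d\ge0$ and $d_0=\min_Pd(P)$, so it belongs to $\mathcal K$. It is extreme in the cone of all valid inequalities of the dominant, and hence also in the subcone $\mathcal K$.

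Conversely, any $(d,d_0)\in\mathcal K$ is a convex combination of $(d,\min_Pd(P))$ and $(d,0)$. The second of these is a nonnegative combination of the inequalities $x_{ij}\ge0$, each of which is tight at some Hamilton path. Thus $\mathcal K$ is generated by valid inequalities that are tight somewhere on the dominant. By linear programming duality, these are nonnegative combinations of facet-defining inequalities. So every extreme ray of $\mathcal K$ defines a facet of the dominant. $\square$

We can now prove the main result.

**Theorem 4** *Let $|V|=n\ge4$, $r\in V$ and $N\ge4n+3$. Let $ax\le a_0$ define any facet of $ATS(V)$, and let $(d,d_0)$ be given by (3). Then*

$$\sum_{(i,j)\in A(U)}d_{ij}\,y_{i^+j^-}+d_0\,\Lambda(y)\ \ge\ d_0\tag{6}$$

*defines a facet of the $N$-vertex polytope $STS(W)$. It is the only facet that contains all base tours and meets $F$ exactly in the given facet.*

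**Proof:** Deleting the arcs at $r$ is an affine isomorphism from $ATS(V)$ onto $HP(U)$, since the degree equations recover the deleted variables. It is known that $\dim ATS(V)=n^2-3n+1$ [4], and this equals $|A(U)|-1$. So the affine hull of $HP(U)$ is the hyperplane $x(A(U))=n-2$.

By (4), $dx\ge d_0$ defines a facet of $HP(U)$. Call a path $P$ *tight* if $d(P)=d_0$. Tight paths exist and $d\ge0$, so $(d,d_0)$ is a nonzero element of $\mathcal K$. Because the tight paths span a facet of $HP(U)$, any equation $d'x=d_0'$ satisfied by all of them has the form

$$(d',d_0')=\alpha\,(d,d_0)+\beta\,(\mathbf 1,n-2).\tag{7}$$

Fix an arc $e$ with $d_e=0$. In (7) we then have $\beta=d'_e$.

Suppose that $(d,d_0)=(d',d_0')+(d'',d_0'')$ with both summands in $\mathcal K$. Both hold with equality on all tight paths, so (7) applies. Also $0\le d'_e\le d_e=0$, so $\beta=0$. Thus $(d,d_0)$ spans an extreme ray of $\mathcal K$, and (6) defines a facet by Theorem 3. By (4), it meets $F$ exactly in the given facet.

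Now take any facet with the two stated properties. By Theorem 3 it comes from an extreme ray $(d',d_0')$ of $\mathcal K$, and (7) again applies. Its slack on $F$ is $\alpha(a_0-ax)$, so $\alpha>0$. Moreover $\beta=d'_e\ge0$. The vector $(\mathbf 1,n-2)$ lies in $\mathcal K$ and is not proportional to $(d,d_0)$. Extremality therefore forces $\beta=0$. $\square$

In particular, distinct ATS facets give distinct STS facets.

## 4 Odd CAT, Curtain and Other Inequalities

Suppose that $a$ vanishes on the arcs at $r$, and let $a^*$ be its largest coefficient on $A(U)$. Then (3) becomes

$$d_{ij}=a^*-a_{ij},\qquad d_0=(n-2)a^*-a_0.$$

An odd CAT inequality has the form $x(C)\le k$, where $C$ consists of a closed alternating trail with $2k+1$ arcs and certain chords. Whenever it defines a facet of $ATS(V)$ and the trail avoids $r$, Theorem 4 gives the STS facet

$$\sum_{(i,j)\in A(U)\setminus C}y_{i^+j^-}+(n-2-k)\,\Lambda(y)\ \ge\ n-2-k.$$

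The trail may have any shape, whereas the symCAT inequalities of [1] come from trails made of one cycle and one two-cycle. If the trail meets every vertex, one uses (3) directly.

The curtain inequality treated in [1] has a cycle on $4\kappa<n$ vertices, largest coefficient $2$, and right-hand side $4\kappa-1$. With $r$ outside the cycle we obtain the facet

$$\sum_{(i,j)\in A(U)}(2-a_{ij})\,y_{i^+j^-}+(2n-4\kappa-3)\,\Lambda(y)\ \ge\ 2n-4\kappa-3.$$

All other facet-defining lifted cycle inequalities of [3] are covered by Theorem 4 in the same way.

Theorem 3 can also be used without an ATS facet at hand. A digraph is *maximal nontraceable* if it has no directed Hamilton path, but acquires one when any missing arc is added.

**Corollary 1** *If $(U,\Gamma)$ is a maximal nontraceable digraph with $|U|\ge3$, then*

$$\sum_{(i,j)\in A(U)\setminus\Gamma}y_{i^+j^-}+\Lambda(y)\ \ge\ 1$$

*defines a facet of $STS(W)$.*

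**Proof:** Let $d$ be the incidence vector of $A(U)\setminus\Gamma$. Then $(d,1)\in\mathcal K$. If $(d',d_0')$ is a summand of $(d,1)$ within $\mathcal K$, then $d'$ vanishes on $\Gamma$. For $e\notin\Gamma$, a Hamilton path in $\Gamma\cup\{e\}$ is tight for $(d,1)$ and hence for the summand, so $d'_e=d_0'$. Thus $(d,1)$ spans an extreme ray, and Theorem 3 applies. $\square$

## 5 The Number of Vertices in the Lifting

We finish by showing that a construction of our kind needs a linear number of vertices beyond the split pairs. Let $W'$ be any vertex set containing distinct vertices $i^+,i^-$ for $i\in U$. Let $\Lambda'$ be any affine function of the variables in $E(W')$. Define $D$ as before, and define $L'_{d,d_0}$ by (2) with $\Lambda'$ in place of $\Lambda$.

**Theorem 5** *Let $n\ge5$, and suppose that:*

(a) *$L'_{d,d_0}\ge0$ is valid for $STS(W')$ for all $(d,d_0)\in\mathcal K$;*

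(b) *for each directed Hamilton path $P$ on $U$, some tour with $\Lambda'=0$ uses exactly the edges of $D$ that correspond to $P$, and can be oriented to traverse each such edge $i^+j^-$ from $i^+$ to $j^-$;*

(c) *some tour $T$ has $y(D)=0$ and $\Lambda'=1$.*

*Then $|W'|\ge(5n-13)/2$. In particular, $|W'|>2n$ for $n\ge14$.*

**Proof:** A tour with fewer than $n-2$ edges in $D$ has $\Lambda'\ge1$. To see this, apply (a) with $d_0=1$ and with $d$ the incidence vector of the arcs whose edges the tour does not use.

Suppose $T$ contains edges $i^+k^+$ and $j^-l^-$ with $i,j,k,l$ distinct. After interchanging the names $j,l$ if necessary, replacing them by $i^+j^-$ and $k^+l^-$ gives a tour. This tour has only two edges in $D$, so the replacement changes $\Lambda'$ by some $\Delta\ge0$.

Now take a path $P$ containing $(i,j)$ and $(k,l)$, and its tour from (b). By the orientation condition, the opposite replacement again gives a tour. That tour has $n-4$ edges in $D$ and $\Lambda'=-\Delta\le0$, a contradiction.

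So if $T$ contains an edge $j^-l^-$, then each of its edges $i^+k^+$ meets $j^+$ or $l^+$. Consequently one of the sets $\{i^+:i\in U\}$ and $\{i^-:i\in U\}$ spans at most four edges of $T$. Since $T$ avoids $D$, at most $n-1$ of its edges join the two sets. Summing the degrees over the set that spans at most four edges gives

$$2(n-1)\ \le\ 8+(n-1)+2\bigl(|W'|-2(n-1)\bigr),$$

which is the stated bound. $\square$

The construction of Section 2 satisfies (a)–(c). The least number of vertices for which these conditions can hold therefore lies between $(5n-13)/2$ and $4n+3$. Theorem 5 does not exclude a general formula of a different kind on $2n$ vertices, and we leave that question open.
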